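# One Loss for All Rounds: A Corrected Convergence Theorem for FedHKD with a Short Proof

Claude

*Autonomous unpublished manuscript*

## Abstract

The convergence theorem of Chen, Wang and Vikalo for Federated Hyper-Knowledge Distillation (FedHKD) asserts that every client's mean squared gradient falls below $\epsilon$ within an explicit number of rounds. We show that this statement is false, so it has no proof at its printed strength. A two-client instance satisfies all the assumptions and violates both the rate and the one-round bound behind it. We then prove a corrected theorem: under the same assumptions, the printed formula for the number of rounds is valid for the weighted average of the clients' gradients. The proof consists of one short lemma and one descent inequality. It measures progress by the cross-entropy alone and never compares the hyper-knowledge of two rounds. The same argument gives the original per-client rate, in expectation and with its original constants, when clients are identically distributed or keep their own models.

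## 1 Introduction

In federated learning (FL), clients train on private data and a server averages the resulting models (McMahan et al., 2017). FedHKD (Chen et al., 2023) also exchanges *hyper-knowledge*, which consists of a mean representation and a mean soft prediction for each class. These quantities enter the local losses through two regularizers, so the losses change in every round.

Chen et al. state a one-round bound (their Theorem 2) and deduce a convergence rate (their Theorem 3), both for an arbitrary client. Their argument begins with a descent lemma for local training. It then estimates separately how aggregation moves the model, the mean representations and the mean soft predictions. The first of these estimates discards a term that does not vanish on heterogeneous data, and we show that both theorems fail.

In this paper we repair the statement and shorten the argument. Whatever hyper-knowledge the server sends, the regularizers have a uniformly bounded gradient. FedHKD is therefore local stochastic gradient descent (SGD) on one fixed function, with a bounded bias. Analyzing it this way removes the aggregation estimates altogether. It also covers the privacy noise, which the original proof omits.

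## 2 Related Work

### 2.1 Federated Learning with Prototypes

The analysis of Chen et al. follows that of FedProto (Tan et al., 2022), which tracks one client's regularized loss and bounds its change when the prototypes are refreshed. FedProto does not average models, and Corollary 1 below shows that this difference is decisive. Arbitrary-client bounds of the same shape appear in recent work such as FedHPro (Wang et al., 2026), which we do not examine here. We know of no earlier correction or alternative proof of the FedHKD theorems.

### 2.2 Local SGD

We take from Stich (2019) and Yu et al. (2019) the ideas of following the average of the local models between communications and of bounding their spread by a second moment. The closest valid proof is that of Yu et al. (Theorem 1), which treats fixed losses. It uses a variance decomposition, independence across clients, a polarization identity and a step-size restriction. Here convexity and one Cauchy–Schwarz inequality replace those steps. We do not obtain their speedup in the number of clients, which the FedHKD theorem does not claim.

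Clients with opposing gradients, and bounds on gradient dissimilarity, are standard tools in this literature (e.g., Karimireddy et al., 2020). Our counterexamples realize such a conflict within the FedHKD loss, with both regularizers and the privacy noise present.

### 2.3 SGD with Biased Gradients

SGD with a bounded bias is known to reach an approximately stationary point; see Ajalloeian and Stich (2020). Abourayya et al. (2026) use a biased-SGD argument for federated training on pseudo-labels. We apply this viewpoint to hyper-knowledge. None of the cited results is needed in our proofs.

## 3 Methodology

### 3.1 Problem Formulation

There are $m$ clients, with datasets $\mathcal D_i$ and weights $p_i\ge0$ that sum to one. A bar denotes the weighted average, $\bar x=\sum_ip_ix_i$. A model $\theta=(\phi,\omega)$ consists of a feature extractor $R_\phi$ and an $n$-class classifier $G_\omega$. We write $Q$ for the softmax at a fixed temperature.

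Let $f_i(\theta)\ge0$ be the mean cross-entropy on $\mathcal D_i$, and let $f=\sum_ip_if_i$. Given the hyper-knowledge $(\mathcal H^{j,t},\mathcal Q^{j,t})_j$ of round $t$, client $i$ uses the loss $\mathcal L_i^t=f_i+r_i^t$, where

$$
r_i^t(\theta)=\frac{\lambda}{n}\sum_{j=1}^n\big\|Q(G_\omega(\mathcal H^{j,t}))-\mathcal Q^{j,t}\big\|+\frac{\gamma}{|\mathcal D_i|}\sum_{(x,y)\in\mathcal D_i}\big\|R_\phi(x)-\mathcal H^{y,t}\big\|. \tag{1}
$$

Classes without hyper-knowledge contribute no terms. FedHKD starts with none (Chen et al., Algorithm 1 and Appendix A.4), so $\mathcal L_i^1=f_i$.

As in the original analysis, all clients participate and each takes $E$ SGD steps per round:

$$
\theta_i^{0,t}=\theta^t,\qquad \theta_i^{e+1,t}=\theta_i^{e,t}-\eta_e\,g_i^{e,t}\quad(0\le e<E),\qquad \theta^{t+1}=\bar\theta^{E,t}. \tag{2}
$$

Our index $0$ is their index $\frac12$, and we condition on the initial model $\theta^1$. The vector $g_i^{e,t}$ is a stochastic estimate of the local gradient

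$$
d_i^{e,t}=\nabla\mathcal L_i^t(\theta_i^{e,t}).
$$

After training, each client computes its class means of representations and of soft predictions, and adds Gaussian noise to the former. Weighted averages of these means form the next hyper-knowledge.

For a random sequence $X=(X^{e,t})$, define the root-mean-square norm

$$
\|X\|_T=\Big(\frac1{TE}\sum_{t=1}^T\sum_{e=0}^{E-1}\mathbb E\|X^{e,t}\|^2\Big)^{1/2}.
$$

### 3.2 The Original Claims

We use Assumptions 1–3 of Chen et al., restated in Appendix A.1. They provide a smoothness constant $L_1$, Lipschitz constants $L_2$ and $L_3$ for the extractor and the soft classifier, a variance bound $\sigma^2$ and a second-moment bound $V^2$. For a constant learning rate $\eta>0$, put

$$
C=\frac{\eta L_1}{2}(EV^2+\sigma^2)+2\lambda L_3(L_2+1)V+2\gamma L_2V,
\qquad
T_\epsilon(\Delta)=\frac{\Delta}{\eta E\,\big[(1-\eta L_1/2)\,\epsilon-C\big]}.
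$$

Call $\epsilon>0$ *admissible* if the denominator is positive. Doubling the numerator and the denominator gives the formula printed in their Theorem 3.

Let $\Delta_i=\mathcal L_i^1(\theta^1)-\mathcal L_i^*$. We take $\mathcal L_i^*$, which the original leaves undefined, to be a lower bound on the client's loss over all parameters and rounds. For constant $\eta$, their two theorems say the following about every client $i$.

**Claim A** (their Theorem 2). In every round,

$$
\mathbb E\,\mathcal L_i^{t+1}(\theta^{t+1})\le\mathbb E\,\mathcal L_i^t(\theta^t)-\eta\Big(1-\frac{\eta L_1}2\Big)\sum_{e=0}^{E-1}\mathbb E\|d_i^{e,t}\|^2+\eta EC.
$$

**Claim B** (their Theorem 3). If $\epsilon$ is admissible and $T\ge T_\epsilon(\Delta_i)$, then $\|d_i\|_T^2\le\epsilon$.

The printed statements omit some of these expectations. Supplying them only weakens the claims that we refute.

### 3.3 Convergence Analysis

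All proofs are in the Appendix.

**Theorem 1.** (Failure of the per-client claims) Let $\lambda=\gamma=0.05$, $E=5$ and $\eta=10^{-3}$. At every level of privacy noise, the two instances of Section 4 satisfy Assumptions 1–3 with $V^2=1/8$, and $\epsilon=0.02$ is admissible. However:

- (a) In Instance I, $\max_i\|d_i\|_T^2>0.03$ for every initial model and every $T$. Moreover, Claim A fails for some client in infinitely many rounds.
- (b) In Instance II, $\|d_i^{e,t}\|\ge(1-\eta e)V$ for both clients and all $e,t$. Hence $\|d_i\|_T^2>0.12$ for both clients and every $T$.

For the corrected statements, put

$$
b=\lambda L_3+\gamma L_2,\qquad \Gamma^{e,t}=\max\big\{\|\bar d^{e,t}\|^2,\ \|\nabla f(\bar\theta^{e,t})\|^2\big\}.
$$

**Theorem 2.** (One round) Under Assumptions 1–3, for any deterministic learning rates $\eta_0,\dots,\eta_{E-1}\ge0$ with sum $S$,

$$
\mathbb Ef(\theta^{t+1})\le\mathbb Ef(\theta^t)-\sum_{e=0}^{E-1}\eta_e\,\mathbb E\Gamma^{e,t}+\frac{L_1S^2V^2}{2}+bSV.
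$$

**Theorem 3.** (Convergence rate) Under Assumptions 1–3, let $\Delta=f(\theta^1)-\inf f$, so that $\Delta\le\sum_ip_i\Delta_i$. For every constant learning rate $\eta>0$ and every $T\ge1$,

$$
\max\big\{\|\bar d\|_T^2,\ \|\nabla f(\bar\theta)\|_T^2\big\}\le\frac{\Delta}{\eta ET}+\frac{\eta L_1EV^2}{2}+bV. \tag{3}
$$

If $\epsilon$ is admissible and $T\ge T_\epsilon(\Delta)$, the right-hand side is at most $\epsilon$.

Thus Claim B becomes true when the clients' gradients are averaged before the norm is taken. No bound on heterogeneity is needed, and the terms involving $\sigma^2$ and $L_2L_3$ disappear. The next result describes what holds for individual clients.

**Corollary 1.** (Individual clients) Let Assumptions 1–3 hold and let $\epsilon$ be admissible.

- (i) For every client $i$ and every $T\ge T_\epsilon(\Delta)$,
$$
\Big|\,\|d_i\|_T-\|\nabla f_i(\bar\theta)-\nabla f(\bar\theta)\|_T\Big|\le\sqrt\epsilon+\frac{4\epsilon}V .
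$$
- (ii) If $\sum_ip_i\|\nabla f_i-\nabla f\|\le\zeta$ everywhere, then $\sum_ip_i\|d_i\|_T^2\le\epsilon+V\zeta$ for $T\ge T_\epsilon(\Delta)$. If all clients have the same empirical data distribution and the same batch sampling rule, then Claim B holds for every client.
- (iii) If a client starts each round from its own previous model instead of the global one, then Claim B holds for that client, whatever data the others hold.

By (i), a client's gradient equals, in root mean square and up to the stated error, its disagreement with the global gradient along the run. This is the quantity missing from Claim B.

## 4 Counterexamples

### 4.1 Settings

The norms in (1) are not squared, so they can have kinks that violate Assumption 1. To avoid this, we place all soft predictions on a circle and every class mean of soft predictions at its center.

**Models.** There are three classes and the temperature is $1$. For $\alpha\in\mathbb R$, define a positive probability vector $q(\alpha)$ by

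$$
q_k(\alpha)=\frac13\Big(1+\frac{\cos(\alpha-2\pi k/3)}{\sqrt2}\Big),\qquad k=1,2,3.
$$

Inputs, representations and $\omega$ are real numbers. Let $R_\phi(x)=x$ and $G_\omega(h)=(\log q_k(\omega+h))_{k=1}^3$. Then $Q(G_\omega(h))=q(\omega+h)$. Nothing depends on $\phi$, so we identify $\theta$ with $\omega$.

**Datasets.** There are two clients, each of weight $\frac12$. Client $i$ has a phase $a_i$ and holds two samples of each class $k$, with inputs

$$
a_i+2\pi k/3\qquad\text{and}\qquad a_i+2\pi k/3+\pi .
$$

Both clients share hyper-knowledge for all classes and use full-batch gradients.

- *Instance I* has $a_1=0$ and $a_2=\pi/4$, with any initial model.
- *Instance II* has $a_1=-a_2=\frac12\arccos\frac13$ and $\theta^1=0$.

**Hyper-parameters.** The values of $\lambda,\gamma,E$ and $\eta$ in Theorem 1 are taken from the experimental settings of Chen et al.

### 4.2 Analysis

**Where the original proof fails.** The aggregation lemma of Chen et al. (the second statement labeled Lemma 2 in their Appendix A.6.2) treats

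$$
\big\langle\nabla\mathcal L_i^t(\theta_i^{E,t}),\ \theta^{t+1}-\theta_i^{E,t}\big\rangle
$$

as having mean zero. The displacements $\theta^{t+1}-\theta_i^{E,t}$ do average to zero over the clients, but they need not have mean zero for a fixed client. In Instance II with $E=1$, this inner product is at least $\eta(1-\eta)V^2$. Averaging undoes the client's entire local step.

**Size of the failure.** The proof of the inequality $\|d_i^{e,t}\|\ge(1-\eta e)V$ works for all $\lambda,\gamma,E$ and $\eta$. For fixed $E$, letting $\lambda,\gamma,\eta\to0$ makes every $\epsilon>0$ admissible, while $\|d_i\|_T^2\to V^2$ uniformly in $T$. In this limit, nothing better than the trivial bound $V^2$ holds for an arbitrary client.

## 5 Conclusion

The per-client convergence theorem for FedHKD is false on heterogeneous data because of model averaging. Its round count is valid for the averaged gradient in general, and for each client when the clients are identically distributed or keep their own models. These results follow from one descent inequality for the cross-entropy, in which hyper-knowledge appears only through the constant $\lambda L_3+\gamma L_2$.

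## A Appendix

The complete convergence proof consists of Lemma 1 and the proofs of Theorems 2 and 3. Lemma 2 is used only for the counterexamples.

### A.1 Assumptions

The assumptions apply to every client, every round $t\ge1$ and every parameter value.

**Assumption 1.** The gradient $\nabla\mathcal L_i^t$ is $L_1$-Lipschitz. For each $x$, the map $\phi\mapsto R_\phi(x)$ is $L_2$-Lipschitz. For each $h$, the map $\omega\mapsto Q(G_\omega(h))$ is $L_3$-Lipschitz.

**Assumption 2.** Given the past, a stochastic gradient of client $i$ at $\theta$ has mean $\nabla\mathcal L_i^t(\theta)$ and variance at most $\sigma^2$.

**Assumption 3.** Given the past, its second moment is at most $V^2$, where $V>0$.

Jensen's inequality gives $\|\nabla\mathcal L_i^t\|\le V$. Since $\mathcal L_i^1=f_i$, the gradients $\nabla f_i$ and $\nabla f$ are also $L_1$-Lipschitz and bounded by $V$.

### A.2 Lemmas

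Fix a round $t$ and drop it from the superscripts of the local quantities. Put

$$
s_e=\sum_{k<e}\eta_k,\qquad \delta_i^e=\|d_i^e-\nabla f_i(\bar\theta^e)\|.
$$

**Lemma 1.** Under Assumptions 1–3, for any hyper-knowledge, $\mathbb E\,\bar\delta^e\le b+L_1Vs_e$.

*Proof:* The distance to a fixed point is 1-Lipschitz, so (1) and Assumption 1 show that $r_i^t$ is $b$-Lipschitz. Hence $\|\nabla\mathcal L_i^t-\nabla f_i\|\le b$, and

$$
\delta_i^e\le b+L_1\|\theta_i^e-\bar\theta^e\|. \tag{4}
$$

By (2), Assumption 3 and the triangle inequality in $L^2$,

$$
\mathbb E\|\theta_i^e-\theta^t\|^2\le V^2s_e^2. \tag{5}
$$

Jensen's inequality and the fact that the mean minimizes the weighted sum of squared distances give

$$
\Big(\mathbb E\sum_ip_i\|\theta_i^e-\bar\theta^e\|\Big)^2\le\mathbb E\sum_ip_i\|\theta_i^e-\bar\theta^e\|^2\le\mathbb E\sum_ip_i\|\theta_i^e-\theta^t\|^2\le V^2s_e^2 .
$$

Averaging (4) completes the proof. ∎

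**Lemma 2.** In the setting of Section 4.1, for every round and every realization of the noise,

$$
\nabla\mathcal L_i^t(\omega)=\ell'(\omega+a_i),\qquad\text{where}\quad \ell(\alpha)=\log6-\tfrac12\log(3-\cos2\alpha).
$$

Assumptions 1–3 hold with $L_1=1$, $L_3=1/\sqrt{12}$, $V=1/\sqrt8$ and any $L_2,\sigma>0$.

*Proof:* Let $o=(\frac13,\frac13,\frac13)$. The sums $\sum_k\cos^2(\alpha-2\pi k/3)$ and $\sum_k\sin^2(\alpha-2\pi k/3)$ both equal $\frac32$. Therefore

$$
\|q(\alpha)-o\|=\|q'(\alpha)\|=1/\sqrt{12},
$$

which gives $L_3$.

Since $q(\alpha)+q(\alpha+\pi)=2o$, every local class mean of soft predictions equals $o$. So $\mathcal Q^{j,t}=o$ for $t\ge2$, and the first term of (1) equals $\lambda/\sqrt{12}$ for all $\omega$ and all $\mathcal H^{j,t}$. The second term does not depend on the parameters either. Thus $\nabla\mathcal L_i^t=f_i'$.

Pairing the two samples of each class, with $\alpha=\omega+a_i$, we get

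$$
f_i(\omega)=-\frac12\log\frac{1-\frac12\cos^2\alpha}{9}=\ell(\alpha).
$$

With $z=\cos2\alpha\in[-1,1]$,

$$
\ell'(\alpha)=-\frac{\sin2\alpha}{3-z},\qquad \ell''(\alpha)=\frac{2-6z}{(3-z)^2}.
$$

The identity $(3-z)^2-8(1-z^2)=(3z-1)^2$ shows that $|\ell'|\le1/\sqrt8$, with equality at $z=\frac13$. Next,

$$
(3-z)^2-(2-6z)=z^2+7>0,\qquad (3-z)^2+(2-6z)=(1-z)(11-z)\ge0,
$$

so $|\ell''|\le1$. Finally, the gradients are exact and $R_\phi$ is constant in $\phi$, so any $\sigma$ and $L_2$ will do. ∎

### A.3 Theorems

**Proof of Theorem 1.** Apply Lemma 2 with $L_2=0.01$ and $\sigma=1$. Then

$$
C=0.0005\cdot\frac{13}8+\frac{0.101}{\sqrt{96}}+\frac{0.001}{\sqrt8}<0.012,
$$

so $\epsilon=0.02$ is admissible. Each local step has length at most $\eta V$, and $|\ell''|\le1$. Hence

$$
|d_i^{e,t}-\ell'(\theta^t+a_i)|\le\eta eV. \tag{6}
$$

(a) For every $\omega$,

$$
\ell'(\omega)^2+\ell'(\omega+\pi/4)^2\ge\frac{\sin^22\omega+\cos^22\omega}{16}=\frac1{16}.
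$$

By (6), the vector $(d_1^{e,t},d_2^{e,t})$ has norm at least $\frac14-\sqrt2\,\eta eV\ge0.248$. Therefore $(d_1^{e,t})^2+(d_2^{e,t})^2>0.06$ at every step, and $\max_i\|d_i\|_T^2>0.03$.

Suppose that Claim A held for both clients in all sufficiently late rounds. The quantity $\mathbb E[\mathcal L_1^t(\theta^t)+\mathcal L_2^t(\theta^t)]$ would then drop by at least $\eta E\,(0.9995\cdot0.06-0.024)>0$ in each of those rounds. This is impossible, because it is nonnegative and, since Gaussian noise is integrable, finite.

(b) The function $\ell'$ is odd and $a_2=-a_1$. If $\theta^t=0$, induction on $e$ gives $\theta_2^{e,t}=-\theta_1^{e,t}$, so $\theta^{t+1}=0$. Hence $\theta^t=0$ for all $t$. Since $\cos2a_i=\frac13$, we have $|\ell'(a_i)|=V$, and (6) gives $|d_i^{e,t}|\ge(1-\eta e)V$. Finally, $0.996^2/8>0.12$. ∎

**Proof of Theorem 2.** Write $c^e=\nabla f(\bar\theta^e)$. The vectors $c^e$ and $\bar d^e$ have norm at most $V$, and $\|c^e-\bar d^e\|\le\bar\delta^e$. By Cauchy–Schwarz, both $\langle c^e,c^e-\bar d^e\rangle$ and $\langle\bar d^e,\bar d^e-c^e\rangle$ are at most $V\bar\delta^e$. That is,

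$$
\langle c^e,\bar d^e\rangle\ge\Gamma^e-V\bar\delta^e. \tag{7}
$$

Since $\bar\theta^{e+1}=\bar\theta^e-\eta_e\bar g^e$,

$$
\begin{aligned}
\mathbb Ef(\bar\theta^{e+1})-\mathbb Ef(\bar\theta^e)
&\overset{(a)}\le-\eta_e\,\mathbb E\langle c^e,\bar d^e\rangle+\frac{L_1V^2}2\eta_e^2\\
&\overset{(b)}\le-\eta_e\,\mathbb E\Gamma^e+bV\eta_e+\frac{L_1V^2}2\big(2s_e\eta_e+\eta_e^2\big).
\end{aligned}
$$

Step (a) uses the $L_1$-smoothness of $f$, Assumption 2, and $\mathbb E\|\bar g^e\|^2\le\sum_ip_i\mathbb E\|g_i^e\|^2\le V^2$. Step (b) uses (7) and Lemma 1.

The last bracket equals $s_{e+1}^2-s_e^2$. Sum over $e$, using $\bar\theta^0=\theta^t$, $\bar\theta^E=\theta^{t+1}$ and $s_E=S$. ∎

**Proof of Theorem 3.** Take $S=\eta E$ in Theorem 2, sum over $t\le T$, and divide by $\eta ET$. This gives (3). If $T\ge T_\epsilon(\Delta)$, the first term on the right of (3) is at most $(1-\eta L_1/2)\epsilon-C\le\epsilon-C$. The other two terms sum to at most $C$. ∎

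**Proof of Corollary 1.**

(i) By (5) and convexity, both $\theta_i^e-\theta^t$ and $\bar\theta^e-\theta^t$ have $L^2$ norm at most $\eta EV$. So (4) gives

$$
\|\delta_i\|_T\le b+2\eta L_1EV\le\frac{4C}V\le\frac{4\epsilon}V .
$$

Together with Theorem 3, this yields

$$
\big\|d_i-\big(\nabla f_i(\bar\theta)-\nabla f(\bar\theta)\big)\big\|_T\le\|\delta_i\|_T+\|\nabla f(\bar\theta)\|_T\le\frac{4\epsilon}V+\sqrt\epsilon .
$$

The reverse triangle inequality gives the result.

(ii) We have

$$
\sum_ip_i\|d_i^e\|^2-\langle c^e,\bar d^e\rangle=\sum_ip_i\langle d_i^e-c^e,d_i^e\rangle\le V(\bar\delta^e+\zeta).
$$

So (7) holds with $\sum_ip_i\|d_i^e\|^2-V\zeta$ in place of $\Gamma^e$. The proofs of Theorems 2 and 3 use $\Gamma^e$ only through (7), and the first assertion follows.

If the clients have the same data distribution and sampling rule, then $f_i=f$, so we may take $\zeta=0$, and $\Delta\le\Delta_i$. Given the state at the start of a round, their local trajectories have the same law. The numbers $\|d_i\|_T^2$ are therefore all equal, and each is at most $\epsilon$.

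(iii) Lemma 1 and Theorems 2 and 3 never use how the hyper-knowledge is produced, only that it is fixed before the round begins. A client that keeps its own model therefore runs (2) with $m=1$ and externally supplied hyper-knowledge. Apply Theorem 3 with $f=f_i$, $\bar d=d_i$ and $\Delta\le\Delta_i$. ∎
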